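# Coarray ESPRIT with Finite Snapshots: An Elementary Proof of the Spatio-temporal Trade-off

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sparse arrays obtain a large virtual aperture from correlations that must be estimated from finitely many snapshots. Sarangi, Hücümenoğlu, Rajamäki and Pal determined how many snapshots suffice for Coarray ESPRIT to reach a prescribed matching distance on any hole-free array. They deduced that $O(\ln(P)/\epsilon^2)$ snapshots give accuracy $\epsilon$ on a nested array of $P$ sensors, at source separations of order $1/P^2$. We give a short, self-contained proof of these results. It uses no subspace perturbation theorem, pseudoinverse perturbation bound, Hanson–Wright inequality or large sieve. The simpler argument also proves more: the eigen gap condition is unnecessary, one snapshot requirement replaces four, and all constants are explicit. For well-separated sources, the dependence on the number of sources becomes polynomial.

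## I. Introduction

Direction-of-arrival (DOA) estimation is a basic task in radar, sonar and wireless communication. A uniform linear array (ULA) of $P$ sensors measures correlations at $O(P)$ lags, whereas a nested array measures them at $\Theta(P^2)$ lags [2]. Coarray ESPRIT arranges the estimated correlations in a Toeplitz matrix and applies ESPRIT [3] to it. Early analyses of such coarray methods were asymptotic in the number of snapshots [4], [5].

A finite-snapshot guarantee that tracks the array geometry was obtained by Sarangi et al. [1, Theorem 3], who specialized it to the ULA and the nested array [1, Theorems 4 and 5]. Their proof joins the Toeplitz covariance analysis of Eldar et al. [6] to the ESPRIT perturbation theory of Li, Liao and Fannjiang [7]. In related work, Yang and Wang [8] obtained errors of order $L^{-1/2}$ from $L$ snapshots on sparse arrays, at any noise power. Recently, Huang and Liu [9] shortened the perturbation theory for uniformly sampled data by writing the ESPRIT matrix in a basis close to the steering vectors.

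**Contributions:** We prove [1, Theorems 3–5] in full from textbook facts. Three observations shorten the argument.

1. The true and estimated eigenvectors never have to be compared. After the noise floor is subtracted, one use of Weyl's inequality bounds the part of the steering matrix outside the estimated subspace. With the change of basis of [9], this gives an error bound valid for perturbations of every size.
2. Every hole-free array satisfies the Cauchy–Schwarz inequality (2) below. It shows that only the Gaussian range of the covariance error matters, and in that range one Chernoff bound suffices.
3. For separated sources, a sine window that vanishes at the last coarray element bounds exactly the singular value that ESPRIT needs. This one computation replaces both the large sieve and the uncertainty principle used in [1].

The individual tools are known, and Section II-B gives their sources.

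*Notations:* We write $\|\cdot\|$ for the Euclidean or spectral norm, $\|\cdot\|_F$ for the Frobenius norm, $\sigma_i(\cdot)$ for the $i$-th largest singular value and $\dagger$ for the pseudoinverse. Deleting the last row of a matrix $\mathbf X$ gives $\mathbf X_0$, and deleting the first gives $\mathbf X_1$. On $\mathbb T=\mathbb R/\mathbb Z$, the distance to the nearest integer is $|\cdot|_{\mathbb T}$.

## II. Background on Coarray Processing

Let $P\ge2$ sensors occupy the integer positions $\mathbb S=\{d_1,\dots,d_P\}$, in half wavelengths. There are $S$ sources with distinct directions $\theta_i\in(-\pi/2,\pi/2]$. Put $\omega_i=\sin(\theta_i)/2$ and $z_i=e^{j2\pi\omega_i}$. The snapshots are

$$
\mathbf y(t)=\mathbf A_{\mathbb S}\mathbf x(t)+\mathbf n(t),\qquad [\mathbf A_{\mathbb S}]_{m,i}=z_i^{d_m},\qquad t=1,\dots,L. \tag{1}
$$

We adopt the statistical model of [1].

**[A1] Sources:** The $\mathbf x(t)$ are i.i.d. $\mathcal{CN}(\mathbf 0,\mathbf P)$, where $\mathbf P=\mathrm{diag}(p_1,\dots,p_S)$ has smallest diagonal entry $p_{\min}>0$ and largest $p_{\max}$.

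**[A2] Noise:** The $\mathbf n(t)$ are i.i.d. $\mathcal{CN}(\mathbf 0,\sigma^2\mathbf I)$ and independent of the sources.

Thus the snapshots are i.i.d. $\mathcal{CN}(\mathbf 0,\mathbf R_y)$, with $\mathbf R_y=\mathbf A_{\mathbb S}\mathbf P\mathbf A_{\mathbb S}^H+\sigma^2\mathbf I$. We do not need the further assumption $S=O(1)$ of [1].

**Definition 1 (Hole-free array).** The array $\mathbb S$ is hole-free if its set of differences $d_m-d_n$ is $\{-M,\dots,M\}$ for some $M$. We write $N=M+1$.

**Definition 2 (Redundancy coefficient).** For a hole-free array, let $\Omega_k=\{(m,n):d_m-d_n=k\}$ and $\Delta(\mathbb S)=\sum_{k=0}^M1/|\Omega_k|$.

Since there are $P^2$ ordered pairs of sensors, Cauchy–Schwarz gives

$$
N^2\le\Delta(\mathbb S)\sum_{k=0}^M|\Omega_k|\le\Delta(\mathbb S)P^2. \tag{2}
$$

Throughout, $\mathbb S$ is hole-free and $S\le M$. The latter is the identifiability condition under which the algorithm is set up in [1, Section III-A].

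### A. Estimating the Coarray Covariance

Redundancy averaging estimates the correlation at lag $k$ by

$$
\hat t_k=\frac1{L|\Omega_k|}\sum_{t=1}^L\ \sum_{(m,n)\in\Omega_k}y_m(t)\overline{y_n(t)}. \tag{3}
$$

Its mean is $t_k=\sum_ip_iz_i^k+\sigma^2\mathbb 1_{k=0}$. Form the $N\times N$ Hermitian matrices $\widehat{\mathbf T}=[\hat t_{m-n}]$, $\mathbf T=[t_{m-n}]$ and $\mathbf E=\widehat{\mathbf T}-\mathbf T$. Then

$$
\mathbf T=\mathbf A\mathbf P\mathbf A^H+\sigma^2\mathbf I,\qquad [\mathbf A]_{m,i}=z_i^m\quad(0\le m\le M). \tag{4}
$$

Set $s=\sigma_S(\mathbf A)$ and $s_0=\sigma_S(\mathbf A_0)$. The nodes $z_i$ are distinct and each column of $\mathbf A$ has norm $\sqrt N$, so $0<s_0\le s\le\sqrt N$.

### B. Review of Existing Proof Techniques

We know of no proof of [1, Theorem 3] in the literature other than the original. That proof can now be shortened by inserting [9, Lemmas 2.3 and 2.4], so we compare with both versions.

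| Step | Proof in [1] | [1] updated with [9] | This paper |
|---|---|---|---|
| Covariance error | Toeplitz symbol, polynomial sampling theorem, Hanson–Wright | Unchanged | Circulant embedding and a scalar Chernoff bound |
| Subspace error | Wedin's theorem and canonical bases, under a gap condition | Control of right singular vectors and inversion of a mixing matrix, for small noise | Weyl's inequality, with no condition |
| Eigenvalues | Pseudoinverse perturbation and Bauer–Fike with a condition number | Change of basis and a spectral matching theorem | The same change of basis, with phases tracked directly |
| Deleted row | Uncertainty principle of [7] | Unchanged for general nodes | A linear recurrence |
| Snapshot count | Four terms, two cases | Unchanged | One term |
| Separated sources | Large sieve bound [10] and uncertainty principle | Unchanged | One window computation |

The change of basis (11) is due to Huang and Liu. In [9, Appendix A] they also project the steering matrix onto the estimated subspace, and bound the residual by a Frobenius norm argument for white noise. Our residual estimate (10) instead adapts a standard projection inequality from low-rank denoising; see [11].

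The quadratic forms in Appendix A come from [6], [1]. Circulant embedding is classical and was applied to diagonally averaged random matrices in [12]. The Chernoff computation is the usual one for weighted chi-square sums [13], and the continuity argument is the one behind the classical eigenvalue matching theorems [14, Chapter IV]. Lemma 1 is a direct form of the bound $4^{-S}$ in [7, Lemma 3], and we claim no novelty for its annihilating polynomial. Lemma 2 follows Ingham's method [15], a discrete version of which appears in [16].

None of those results is assumed below. Beyond basic linear algebra and probability, we use only the following textbook facts [14], [17].

- **Weyl:** The ordered eigenvalues of Hermitian matrices $\mathbf H$ and $\mathbf H'$ differ by at most $\|\mathbf H-\mathbf H'\|$.
- **Continuity:** The eigenvalues of a matrix depending continuously on $\tau\in[0,1]$ can be listed, with multiplicity, as continuous functions of $\tau$.
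- **Gershgorin** (Section IV only): If a Hermitian matrix has constant diagonal $a$ and off-diagonal absolute row sums at most $b$, its eigenvalues are at least $a-b$.

## III. Finite-Snapshot Analysis of Coarray ESPRIT

### A. The Algorithm

Let $\widehat{\mathbf U}\in\mathbb C^{N\times S}$ consist of orthonormal eigenvectors for the $S$ largest eigenvalues of $\widehat{\mathbf T}$. Coarray ESPRIT computes the eigenvalues $\hat\lambda_i$ of

$$
\widehat{\boldsymbol\Psi}=\widehat{\mathbf U}_0^\dagger\widehat{\mathbf U}_1
$$

and returns $\hat\omega_i=\arg(\hat\lambda_i)/(2\pi)$. Ties between eigenvalues, and the value of $\arg0$, may be settled arbitrarily. The error is the matching distance

$$
\mathrm{md}=\min_\Pi\max_i|\hat\omega_{\Pi(i)}-\omega_i|_{\mathbb T},
$$

where $\Pi$ ranges over permutations. Note that $\mathrm{md}\le1/2$ always.

### B. Shift Structure of the Coarray Manifold

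With the unitary matrix $\mathbf D=\mathrm{diag}(z_1,\dots,z_S)$, we have $\mathbf A_1=\mathbf A_0\mathbf D$. The Vandermonde structure also limits the effect of deleting a row.

**Lemma 1.** $s\le2^Ss_0$.

*Proof.* Write $\prod_i(z-z_i)=z^S+\sum_{n<S}g_nz^n$. Since $|g_n|\le\binom Sn$, we have $\sum_{n<S}|g_n|\le2^S-1$. For $\mathbf c\in\mathbb C^S$, the entries $v_m=\sum_ic_iz_i^m$ of $\mathbf A\mathbf c$ satisfy $v_M=-\sum_{n<S}g_nv_{M-S+n}$. Hence $\|\mathbf A\mathbf c\|\le\|\mathbf A_0\mathbf c\|+|v_M|\le2^S\|\mathbf A_0\mathbf c\|$. ∎

### C. Error of the Covariance Estimate

From now on, fix $0<\delta<1$ and put $\ell=\ln(8M/\delta)$.

**Theorem 1.** Assume [A1–A2] and $L\ge4\ell$. With probability at least $1-\delta$,

$$
\|\mathbf E\|\le3\|\mathbf R_y\|\sqrt{\Delta(\mathbb S)\,\ell/L}.
$$

*Proof.* See Appendix A. ∎

### D. Error of the Angle Estimates

The next bound is deterministic and places no restriction on $\sigma^2$ or $\|\mathbf E\|$.

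**Theorem 2.** For every Hermitian $\mathbf E$, ESPRIT applied to $\mathbf T+\mathbf E$ satisfies

$$
\mathrm{md}\le\frac{3S\,\|\mathbf E\|}{p_{\min}\,s\,s_0}.
$$

*Proof.* See Appendix B-A. ∎

Together, the two bounds give the main result.

**Theorem 3.** Assume [A1–A2]. For every $L\ge1$, with probability at least $1-\delta$,

$$
\mathrm{md}\le\frac{9S\,\|\mathbf R_y\|}{p_{\min}\,s\,s_0}\sqrt{\frac{\Delta(\mathbb S)\,\ell}L}
\le\frac{9S\,2^S\|\mathbf R_y\|}{p_{\min}\,s^2}\sqrt{\frac{\Delta(\mathbb S)\,\ell}L}. \tag{5}
$$

*Proof.* See Appendix B-B. ∎

To recover the theorem of Sarangi et al. in its original form, recall their quantities

$$
C_S=\frac{2^{-S}}{4\sqrt2},\qquad C_S'=14\sqrt2\,\pi S^{3/2}4^S,\qquad \beta=p_{\min}s^2-\sigma^2,
$$

$$
q=\frac{C_S'\sqrt N}{\beta s},\qquad q_1=q\|\mathbf R_y\|,\qquad L_0=\frac{\|\mathbf R_y\|\sqrt{\Delta(\mathbb S)}}{C_S\beta}.
$$

**Corollary 1 ([1, Theorem 3]).** There are universal constants $c_2,c_3>0$ with the following property. Assume [A1–A2] and $\beta>0$, and let $\epsilon>0$. If

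$$
L\ge c_3\,\ell\,\max\left(\frac{q_1^2\Delta(\mathbb S)}{c_2\epsilon^2},\ \frac{q_1\sqrt{\Delta(\mathbb S)}}\epsilon,\ \frac{L_0^2}{c_2},\ L_0\right), \tag{6}
$$

then $\mathrm{md}\le\min(\epsilon,C_S\beta q)$ with probability at least $1-\delta$. In fact, any constants with $c_3/c_2\ge1/100$ work, and only the first term of the maximum is needed.

*Proof.* From $s\le\sqrt N$, $\beta\le p_{\min}s^2$ and $C_S'\ge90S\,2^S$, we get $q\ge90S\,2^S/(p_{\min}s^2)$. So (5) gives $\mathrm{md}\le(q_1/10)\sqrt{\Delta(\mathbb S)\ell/L}$, which is at most $\epsilon$ by the first term of (6). Moreover, $C_S\beta q\ge C_SC_S'>1/2\ge\mathrm{md}$. ∎

**Role of the eigen gap:** The term $\sigma^2\mathbf I$ shifts all eigenvalues equally and leaves the eigenvectors unchanged. This is why Theorem 3 does not need $\beta>0$. The noise power enters (5) only through $\|\mathbf R_y\|$.

## IV. The Separation Condition for Uniform and Nested Arrays

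Let $\Delta_{\min}=\min_{i\ne k}|\omega_i-\omega_k|_{\mathbb T}$, with conditions on $\Delta_{\min}$ understood to be vacuous when $S=1$. Fix $\gamma>1$ and put $C'=\gamma/(\gamma-1)$. The condition $\Delta_{\min}\ge\gamma/N$ already forces $S\le M$. Under it we can bound $s_0$ directly, without Lemma 1.

**Lemma 2.** If $\Delta_{\min}\ge\gamma/N$, then $s_0^2\ge N/(2C')$.

*Proof.* Put $\alpha=\pi/N$ and $W(\phi)=\sum_{n=1}^{M}\sin(n\alpha)e^{jn\phi}$. The weights $\sin(n\alpha)$ lie in $[0,1]$, so for $\mathbf c\in\mathbb C^S$,

$$
\|\mathbf A_0\mathbf D\mathbf c\|^2\ge\sum_{n=1}^M\sin(n\alpha)\Big|\sum_ic_iz_i^n\Big|^2=\sum_{i,k}c_i\overline{c_k}\,W(\phi_{ik}), \tag{7}
$$

where $\phi_{ik}\in[0,2\pi)$ represents $2\pi(\omega_i-\omega_k)$. The identity $\sin((n+1)\alpha)+\sin((n-1)\alpha)=2\cos\alpha\sin(n\alpha)$ gives

$$
2(\cos\phi-\cos\alpha)W(\phi)=(1+e^{jN\phi})\sin\alpha.
$$

Let $h(u)=1/(4\sin^2(u/2))$, which is convex on $(0,2\pi)$ and has antiderivative $-\tfrac12\cot(u/2)$. Then $W(0)=\cot(\alpha/2)=\int_\alpha^{2\pi-\alpha}h$. For $i\ne k$, the point $\phi=\phi_{ik}$ lies in $[2\gamma\alpha,2\pi-2\gamma\alpha]$, and

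$$
|W(\phi)|\le\frac{\sin\alpha}{\cos\alpha-\cos\phi}=\int_{\phi-\alpha}^{\phi+\alpha}h\le\frac1\gamma\int_{\phi-\gamma\alpha}^{\phi+\gamma\alpha}h.
$$

The last step holds because the mean of a convex function over an interval with fixed center is nondecreasing in its length.

For fixed $k$, the intervals $(\phi_{ik}-\gamma\alpha,\phi_{ik}+\gamma\alpha)$ with $i\ne k$ are disjoint and lie in $[\alpha,2\pi-\alpha]$. Hence $\sum_{i\ne k}|W(\phi_{ik})|\le W(0)/\gamma$. As $\mathbf D$ is unitary, (7) and Gershgorin's bound give $s_0^2\ge(1-1/\gamma)\cot(\pi/(2N))$. Finally, $\cot(\pi/(2N))\ge N/2$, since $\tan u\le4u/\pi$ on $[0,\pi/4]$. ∎

Let $N_1=\lceil P/2\rceil$ and $N_2=\lfloor P/2\rfloor$. The nested array is

$$
\{1,\dots,N_1\}\cup\{m(N_1+1):1\le m\le N_2\}.
$$

The differences $m(N_1+1)-n$, with $1\le n\le N_1+1$, show that it is hole-free with $N=N_2(N_1+1)$. In particular, $P^2/4\le N\le P^2$.

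**Theorem 4.** Assume [A1–A2], let $\epsilon>0$, and put $\kappa=(Sp_{\max}+\sigma^2/P)/p_{\min}$. Then $\mathrm{md}\le\epsilon$ with probability at least $1-\delta$ in each of the following cases.

(a) The array is a ULA, $\Delta_{\min}\ge\gamma/P$, and $L\ge(18SC'\kappa/\epsilon)^2\ln^2(8P/\delta)$.

(b) The array is nested, $\Delta_{\min}\ge4\gamma/P^2$, and $L\ge(36SC'\kappa/\epsilon)^2\ln(8P^2/\delta)$.

*Proof.* In both cases $\Delta_{\min}\ge\gamma/N$, so Lemma 2 gives $ss_0\ge N/(2C')$. Also $\|\mathbf R_y\|\le p_{\max}\|\mathbf A_{\mathbb S}\|_F^2+\sigma^2=P\kappa p_{\min}$. The first bound in (5) therefore yields

$$
\mathrm{md}\le18SC'\kappa\sqrt{\frac{P^2\Delta(\mathbb S)}{N^2}\cdot\frac\ell L}. \tag{8}
$$

For the ULA, $N=P$ and $\Delta(\mathbb S)=\sum_{k=1}^P1/k\le1+\ln P$. Thus $\Delta(\mathbb S)$ and $\ell$ are both at most $\ln(8P/\delta)$. For the nested array, $\Delta(\mathbb S)\le N$ gives $P^2\Delta(\mathbb S)/N^2\le4$, and $\ell\le\ln(8P^2/\delta)$. Substituting in (8) proves both claims. ∎

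**Comparison with the original guarantees:** Theorems 4 and 5 of [1] have the same logarithmic factors as (a) and (b). Their prefactors are at least $8$ and $500$ times $(c_3/c_2)(C_S'C'\kappa/\epsilon)^2$, respectively. Since $C_S'\ge180S$, these exceed ours whenever $c_3/c_2\ge1/100$. The separations assumed there are $\gamma/P$ and $5\gamma/P^2$. Both theorems therefore follow, without their restrictions on $\epsilon$ and on the signal-to-noise ratio.

**Effect of the number of sources:** The snapshot counts in [1] contain a factor $16^S$. With the other parameters fixed, those in Theorem 4 grow as $S^4$.

## V. Conclusion

The finite-snapshot guarantee for Coarray ESPRIT follows from a Chernoff bound for the eigenvalues of a circulant matrix and a perturbation bound that holds at every noise level. This proof recovers the theorem of Sarangi et al. and its consequences for uniform and nested arrays, with fewer hypotheses and explicit constants.

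## Appendix A: Proof of Theorem 1

Put $e_k=\hat t_k-t_k$ for $|k|\le M$, and extend this sequence with period $2M+1$. Then $\mathbf E$ is a principal submatrix of the Hermitian circulant $[e_{m-n}]_{m,n=0}^{2M}$. The eigenvalues of that circulant are $f(\zeta)=\sum_{|k|\le M}e_k\zeta^k$ with $\zeta^{2M+1}=1$. Therefore

$$
\|\mathbf E\|\le\max_{\zeta^{2M+1}=1}|f(\zeta)|. \tag{9}
$$

Fix such a $\zeta$, and define the Hermitian matrix $[\boldsymbol\Lambda]_{n,m}=\zeta^{d_m-d_n}/|\Omega_{d_m-d_n}|$. By (3),

$$
Lf(\zeta)=\sum_{t=1}^L\Big(\mathbf y(t)^H\boldsymbol\Lambda\mathbf y(t)-\mathbb E\big[\mathbf y(t)^H\boldsymbol\Lambda\mathbf y(t)\big]\Big).
$$

Let $\nu=\|\mathbf R_y\|\sqrt{2\Delta(\mathbb S)}$, and let $\mu_1,\dots,\mu_P$ be the eigenvalues of $\mathbf R_y^{1/2}\boldsymbol\Lambda\mathbf R_y^{1/2}/\nu$. Since $\|\boldsymbol\Lambda\|_F^2=\sum_{|k|\le M}1/|\Omega_k|\le2\Delta(\mathbb S)$, we have $\sum_i\mu_i^2\le1$.

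A standard complex Gaussian vector is unitarily invariant, and the squared moduli of its entries are independent exponential variables of mean one. Thus $Lf(\zeta)/\nu$ has the law of $\sum_{t,i}\mu_i(\xi_{t,i}-1)$, where the $\xi_{t,i}$ are i.i.d. with that exponential law. For $|a|\le1/2$,

$$
\ln\mathbb E\,e^{a(\xi-1)}=-a-\ln(1-a)=\sum_{n\ge2}\frac{a^n}n\le a^2.
$$

Take $u=\sqrt{\ell/L}\le1/2$. For either sign, Markov's inequality gives

$$
\mathbb P\big(\pm f(\zeta)\ge2u\nu\big)\le e^{-2Lu^2}\,\mathbb E\,e^{\pm uLf(\zeta)/\nu}\le e^{-Lu^2}=\frac\delta{8M}.
$$

There are $2(2M+1)\le8M$ choices of sign and $\zeta$. By (9), with probability at least $1-\delta$,

$$
\|\mathbf E\|\le2u\nu=\sqrt8\,\|\mathbf R_y\|\sqrt{\Delta(\mathbb S)\ell/L}.\qquad∎
$$

## Appendix B

### A. Proof of Theorem 2

*The residual.* Let $\mathbf Q=\mathbf I-\widehat{\mathbf U}\widehat{\mathbf U}^H$ and $\mathbf X=\mathbf Q\mathbf A$. The columns of $\widehat{\mathbf U}$ are also leading eigenvectors of

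$$
\mathbf H=\widehat{\mathbf T}-\sigma^2\mathbf I=\mathbf A\mathbf P\mathbf A^H+\mathbf E.
$$

Since $\mathbf A\mathbf P\mathbf A^H$ is positive semidefinite of rank $S$, Weyl's inequality places the other eigenvalues of $\mathbf H$ in $[-\|\mathbf E\|,\|\mathbf E\|]$. So $\|\mathbf Q\mathbf H\|\le\|\mathbf E\|$, and

$$
p_{\min}\,s\,\|\mathbf X\|\le\|\mathbf X\mathbf P\mathbf A^H\|=\|\mathbf Q\mathbf H-\mathbf Q\mathbf E\|\le2\|\mathbf E\|. \tag{10}
$$

Put $r=3\|\mathbf X\|/s_0$. By (10), it suffices to show that $\mathrm{md}\le Sr/2$. Since $\mathrm{md}\le1/2$, we may assume $r<1$.

*The change of basis* (following [9]). Let $\mathbf G=\widehat{\mathbf U}^H\mathbf A$ and $\mathbf B=\widehat{\mathbf U}\mathbf G=\mathbf A-\mathbf X$. Then $\sigma_S(\mathbf B_0)\ge s_0-\|\mathbf X\|>2s_0/3$. As $\mathbf B_0=\widehat{\mathbf U}_0\mathbf G$, the matrix $\mathbf G$ is invertible and $\widehat{\mathbf U}_0$ has full column rank. From $\mathbf A_1=\mathbf A_0\mathbf D$ we get $\mathbf B_1=\mathbf B_0\mathbf D+\mathbf X_0\mathbf D-\mathbf X_1$. Hence

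$$
\mathbf G^{-1}\widehat{\boldsymbol\Psi}\mathbf G=\mathbf B_0^\dagger\mathbf B_1=\mathbf D+\mathbf F,\qquad \mathbf F=\mathbf B_0^\dagger(\mathbf X_0\mathbf D-\mathbf X_1), \tag{11}
$$

and $\|\mathbf F\|\le2\|\mathbf X\|/(2s_0/3)=r$.

*The phases.* List the eigenvalues of $\mathbf D+\tau\mathbf F$, $0\le\tau\le1$, as continuous paths $\lambda_i(\tau)$ with $\lambda_i(0)=z_i$. If $\lambda$ is such an eigenvalue, with unit eigenvector $\mathbf v$, then

$$
\min_k|\lambda-z_k|\le\|(\lambda\mathbf I-\mathbf D)\mathbf v\|=\tau\|\mathbf F\mathbf v\|\le r<1.
$$

So $\lambda\ne0$, and $\arg(\lambda)/(2\pi)$ is within $\arcsin(r)/(2\pi)\le r/4$ of some $\omega_k$. Each path $\arg(\lambda_i(\tau))/(2\pi)$ therefore traces an arc of $\mathbb T$ inside a set of total length at most $Sr/2$. Its final value is thus within $Sr/2$ of its initial value $\omega_i$. By (11), the final values are the ESPRIT estimates, counted with multiplicity. Hence $\mathrm{md}\le Sr/2$. ∎

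### B. Proof of Theorem 3

If $L\ge4\ell$, substituting Theorem 1 into Theorem 2 gives the first inequality in (5).

If $L<4\ell$, that inequality is trivial. Indeed, a single source already gives $\|\mathbf R_y\|\ge p_{\min}P$, so (2) yields

$$
\|\mathbf R_y\|\sqrt{\Delta(\mathbb S)}\ge p_{\min}N\ge p_{\min}\,s\,s_0.
$$

The claimed bound then exceeds $9/2$, while $\mathrm{md}\le1/2$.

The second inequality in (5) is Lemma 1. ∎
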